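\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\KSD}{\mathrm{KSD}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
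\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Exponential Lower Bounds and Sharp Noise Thresholds\\
for Uniform-in-Time Propagation of Chaos\\ in Langevin-Regularized SVGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large the noise strength $\eps$ must be for $N$ particles of
Langevin-regularized Stein variational gradient descent to follow their
mean-field limit at all times. The error is the total variation distance between
the law of one particle and the mean-field law, maximized over time and over a
fixed class of strongly log-concave targets with warm starts. The bounds of
Banerjee and Kim decay in $N$ with an exponent of order $\eps^2$. We improve this
to $CN^{-c\eps}$, with constants independent of $\eps$, and show that the new
bound is optimal over their class of kernels.

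The main results are lower bounds in the plane. Every nonconstant smooth radial
kernel needs at least $\exp(c/\sqrt\eps)$ particles to bring the error below a
fixed constant, and the Gaussian kernel needs $\exp(\eps^{-1+o(1)})$. With
matching upper bounds, we identify the critical noise strength up to constant
factors for three kinds of kernel. It is $(\log N)^{-1-1/\nu}$ for the Mat\'ern
kernel of smoothness $\nu>2$, it is $(\log N)^{-1}(\log\log N)^{-2}$ for rational
quadratic kernels of exponent greater than two, and it is $(\log N)^{-1}$ for a
kernel of rank three. For the Gaussian kernel we locate it up to a factor
$\log\log N$. The cause is a resonance between fine oscillations of the target
and of the initial law, which keeps the mean-field flow exponentially unstable
until the noise erases them.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background: Langevin-regularized SVGD}

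Stein variational gradient descent (SVGD) \cite{LW16} approximates a target
$\pi\propto e^{-V}$ on $\R^d$ by particles that interact through a
positive-definite kernel $k$. Adding a Langevin term of strength $\eps>0$, as in
\cite{ZZCC20,PBS25}, gives the system
\begin{equation}\label{eq:particles}
 dX_i^N(t)=\bigl\{v_{\mu_t^N}(X_i^N(t))-\eps\nabla V(X_i^N(t))\bigr\}\,dt
 +\sqrt{2\eps}\,dW_i(t),\qquad 1\le i\le N.
\end{equation}
Here $\mu_t^N$ is the empirical measure, the $W_i$ are independent Brownian
motions, and
\[
 v_\rho(x):=\int B(x,y)\,\rho(dy),\qquad
 B(x,y):=-k(x,y)\nabla V(y)+\nabla_2k(x,y).
\]
The particles start independently with law $\mu_0$. Their mean-field limit is
\begin{equation}\label{eq:nonlinear}
 dX_t=\bigl\{v_{\mu_t}(X_t)-\eps\nabla V(X_t)\bigr\}\,dt+\sqrt{2\eps}\,dW(t),
 \qquad \mu_t:=\mathrm{Law}(X_t).
\end{equation}

Banerjee and Kim \cite{BK26} proved that, for fixed $\eps$ and a target
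satisfying a log-Sobolev inequality (LSI), propagation of chaos (PoC) holds
uniformly in time at a polynomial rate in $N$. They need no smallness of the
interaction. Their proof combines the joint-law entropy identity of \cite{BBG25}
with the cutoff argument of \cite{BBK26}.

\subsection{Propagation of chaos and the small-noise problem}

The dynamics resembles SVGD only when $\eps$ is small, and the estimates of
\cite{BK26} degenerate there. Their exponents are of order at most $\eps^2$ and
their prefactors depend on $\eps$, so at best they cover
$\eps\gg(\log N)^{-1/2}$. In contrast, $\eps\gg1/N$ already suffices for the
particles to approach the target \cite[Theorem~4.5]{BK26}. Section~9.2 of
\cite{BK26} raises the question of removing this degeneration. We show that most
of it cannot be removed, even for very benign data.

Let $\cC$ be the class of pairs $(V,\mu_0)$ such that $V$ and the density of
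$\mu_0$ are smooth and
\begin{equation}\label{eq:class}
 \nabla V(0)=0,\qquad \tfrac12I_d\preceq\nabla^2V\preceq2I_d,\qquad
 \tfrac12\le\frac{d\mu_0}{d\pi}\le2 .
\end{equation}
The assumptions of \cite{BK26} on the target and the initial law hold uniformly
on $\cC$. Writing $P_{N,t}^{(1)}$ for the law of one particle, we study
\begin{equation}\label{eq:error}
 \cE_N(\eps):=\sup_{(V,\mu_0)\in\cC}\ \sup_{t\ge0}\
 \|P_{N,t}^{(1)}-\mu_t\|_{\TV},\qquad 0<\eps\le1 .
\end{equation}

The earlier uniform-in-time results for SVGD that we know of are upper bounds.
Without noise, \cite{BBK26} treats time averages and special finite-rank
target--kernel pairs, and \cite{TdH26} obtains logarithmic last-iterate rates in
weak metrics for a kernel built from the target. Lower bounds are known for other
models. Han-Kwan and Nguyen \cite{HN16} used unstable Vlasov equilibria to show
that the mean-field limit can fail at times of order $\log N$. For interacting
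diffusions, uniform-in-time PoC can fail because of unstable or metastable
equilibria \cite{CRS23,Ban26}. Those mechanisms are not directly available here,
since \eqref{eq:nonlinear} has a single equilibrium, which attracts
exponentially. The instability has to be transient, and its duration determines
the answer.

\subsection{Main contributions}

\textbf{1. Exponentially many particles are necessary.}
For rotation-invariant kernels in dimension two, Theorem~\ref{thm:lower} gives
\[
 \cE_N(\eps)\ge c\qquad\text{for all }N\le\exp(cT_\eps),
\]
with $T_\eps$ as in Table~\ref{tab:main}. It also gives lower bounds for the
empirical measure in kernel Stein discrepancy (KSD) and in $W_1$. In polar
coordinates, the example is essentially
\[
 V=\tfrac12r^2+n^{-2}g(r)\cos n\theta,\qquad
 \mu_0\propto\bigl(1+\tfrac14\cos n\theta\bigr)e^{-r^2/2}.
\]
The excess mass of $\mu_0$ sits on the ridges of $V$. For large $n$ a smooth
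kernel barely detects either oscillation. It does detect their product, and a
slight rotation of $\mu_0$ is amplified at a rate independent of $n$ and $\eps$.
Convexity of $V$ does not prevent this, because rotations are not Wasserstein
geodesics. The main work is to prove that the unperturbed solution keeps its
pattern for the full diffusive time $1/(\eps n^2)$, for the smallest possible
order of $n$.

\medskip\noindent
\textbf{2. Matching upper bounds.}
We prove a finite-time coupling estimate that is uniform in $\eps$, which is one
of the missing ingredients named in \cite[Section~9.2]{BK26}. We then reduce
uniform-in-time PoC to the size of the mean-field entropy at a single time of
order $\log N$. This gives $\cE_N(\eps)\le CN^{-c\eps}$ in every dimension
(Theorem~\ref{thm:upper}). Using the Stein part of the dissipation as well, we
obtain the thresholds in Table~\ref{tab:main} (Theorem~\ref{thm:critical}).

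\begin{table}[t]
\centering
\caption{Noise thresholds in dimension two, with $\mathsf L=\log N$ and
$\mathsf L_2=\log\log N$. The first three rows are sharp. The bounds of
\cite{BK26} require at least $\eps\gg\mathsf L^{-1/2}$.}
\label{tab:main}
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\hline
Kernel & $T_\eps$ & $\cE_N\ge c$ if & $\cE_N\to0$ if\\
\hline
$(1+x\cdot y)e^{-(|x|^2+|y|^2)/2}$ & $\eps^{-1}$
 & $\eps\le c\,\mathsf L^{-1}$ & $\eps\gg\mathsf L^{-1}$\\
Mat\'ern, $\nu>2$ & $\eps^{-\nu/(\nu+1)}$
 & $\eps\le c\,\mathsf L^{-1-1/\nu}$ & $\eps\gg\mathsf L^{-1-1/\nu}$\\
$(1+|x-y|^2)^{-\beta}$, $\beta>2$ & $\eps^{-1}\log^{-2}(1/\eps)$
 & $\eps\le c\,\mathsf L^{-1}\mathsf L_2^{-2}$
 & $\eps\gg\mathsf L^{-1}\mathsf L_2^{-2}$\\
Gaussian & $\eps^{-1}\log^{-2}(1/\eps)$
 & $\eps\le c\,\mathsf L^{-1}\mathsf L_2^{-2}$
 & $\eps\gg\mathsf L^{-1}\mathsf L_2^{-1}$\\
Any nonconstant radial $C_b^4$ kernel & $\eps^{-1/2}$
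 & $\eps\le c\,\mathsf L^{-2}$ & $\eps\gg\mathsf L^{-1}$\\
\hline
\end{tabular}
\end{table}

\medskip
Several classical ideas enter the proofs. Persistence of the pattern is proved in
the spirit of the energy--Casimir method \cite{HMRW85}. The passage from linear
to nonlinear growth is a bootstrap of the kind used in \cite{GS95,HN16}, here
with a Chetaev function. The transfer to particles is Le Cam's two-point method
\cite[Chapter~2]{Tsy09}. The upper bounds follow the cutoff scheme of
\cite{BBK26,BK26}. The effect of kernel smoothness on noiseless mean-field
relaxation is studied in \cite{CCCF26}.

\subsection{Organization}

Sections~\ref{sec:setup} and~\ref{sec:assumptions} fix notation and collect the
results that we quote. Section~\ref{sec:pattern} constructs the long-lived
solution, and Section~\ref{sec:lower} proves its instability and the lower
bounds. Section~\ref{sec:upper} contains the upper bounds. The two are compared
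in Section~\ref{sec:critical}, and Section~\ref{sec:discussion} records what
remains open.

\section{Setup and notation}\label{sec:setup}

We identify absolutely continuous laws with their densities. The Euclidean norm
is $|\cdot|$, while $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the
vector-valued reproducing kernel Hilbert space $\cH^d$ of $k$. With
$\cT_\pi\phi:=\nabla\cdot\phi-\nabla V\cdot\phi$, the velocity $v_\rho$ is the
element of $\cH^d$ satisfying
\begin{equation}\label{eq:witness}
 \langle v_\rho,\phi\rangle=\int\cT_\pi\phi\,d\rho,\qquad\phi\in\cH^d .
\end{equation}
We set $\KSD_\pi(\rho,\rho'):=\|v_\rho-v_{\rho'}\|$ and $v_t:=v_{\mu_t}$. The
relative Fisher information and the total dissipation are
\[
 I(\rho\|\pi):=\int\Bigl|\nabla\log\frac\rho\pi\Bigr|^2d\rho,\qquad
 \cD(\rho):=\|v_\rho\|^2+\eps I(\rho\|\pi).
\]
The joint particle law is $P_t^N$, and $H_N(t):=\KL(P_t^N\|\pi^{\otimes N})$. We
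write $m_p(\rho):=\int|x|^p\,d\rho$ and
$\|\rho-\rho'\|_\TV:=\sup_A|\rho(A)-\rho'(A)|$.

A stationary kernel $k(x,y)=\Psi(x-y)$ has a spectral measure $\Lambda$, with
$\Psi(z)=\int e^{i\xi\cdot z}\Lambda(d\xi)$. The flux
$\cJ_\rho:=\nabla\rho+\rho\nabla V$ has Fourier transform
$\widehat\cJ_\rho(\xi)=\int e^{-i\xi\cdot y}\{i\xi+\nabla V(y)\}\rho(dy)$, and
\begin{equation}\label{eq:fourier}
 v_\rho(x)=-\int e^{i\xi\cdot x}\,\widehat\cJ_\rho(\xi)\,\Lambda(d\xi),\qquad
 \|v_\rho\|^2=\int|\widehat\cJ_\rho|^2\,d\Lambda .
\end{equation}
If $\Lambda$ has a density, we denote it by $\widehat\Psi$. Then $\|\phi\|^2$ is a
constant multiple of $\int|\widehat\phi|^2/\widehat\Psi$. In the plane we use
polar coordinates $(r,\theta)$ with unit vectors $e_r,e_\theta$, and put
$\phi_\theta:=\phi\cdot e_\theta$. A field of the form $b(r)e_r$ is called
\emph{radial}.

Constants $c,C\in(0,\infty)$ may depend on the kernel and the dimension. They
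never depend on $N$, $t$, $\eps$, the frequency $n$, or the pair in $\cC$.

\section{Assumptions and known estimates}\label{sec:assumptions}

\begin{assumption}[Smooth bounded kernel]\label{ass:kernel}
The kernel is symmetric and positive definite, belongs to
$C_b^4(\R^d\times\R^d)$, and satisfies
$\sup_x(1+|x|)|\nabla_2k(x,x)|<\infty$.
\end{assumption}

This assumption is in force throughout. Its last condition is automatic for
stationary kernels. It makes the diagonal correction of
\cite[Assumption~3.2]{BK26} bounded uniformly on $\cC$. The lower bounds concern
the following special cases.

\begin{assumption}[Rotation-invariant planar kernels]\label{ass:planar}
We have $d=2$, and $k$ and the frequency $\omega_\eps$ are as in one of the
following cases. In (b)--(d), $k(x,y)=\Psi(x-y)$ with $\Psi\in C_b^4$ positive
definite, rotation invariant and nonconstant.
\begin{itemize}
\item[(a)] $k(x,y)=(1+x\cdot y)e^{-(|x|^2+|y|^2)/2}$, and $\omega_\eps:=1$.
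\item[(b)] $\int e^{a|\xi|}\Lambda(d\xi)<\infty$ for some $a>0$, and
$\omega_\eps:=\log(1/\eps)$.
\item[(c)] $\widehat\Psi(\xi)\propto(1+|\xi|^2)^{-\nu-1}$ with $\nu>2$ (the
Mat\'ern kernel), and $\omega_\eps:=\eps^{-1/(2\nu+2)}$.
\item[(d)] There is no further condition, and $\omega_\eps:=\eps^{-1/4}$.
\end{itemize}
In each case we set $T_\eps:=1/(\eps\omega_\eps^2)$.
\end{assumption}

Case (b) contains the Gaussian kernel and $(1+|x-y|^2)^{-\beta}$ for every
$\beta>0$.

We use the following facts from \cite[Propositions~3.7 and~4.1, Theorem~4.5,
Appendices~A and~B]{BK26}. For data in $\cC$, equations \eqref{eq:particles} and
\eqref{eq:nonlinear} have unique global strong solutions, and for $t>0$ the
density of $\mu_t$ is positive and locally $C^{1,2}$ in $(t,x)$. Since $\pi$
satisfies the LSI $I\ge\KL$,
\begin{gather}
 \KL(\mu_t\|\pi)+\int_0^t\cD(\mu_s)\,ds=\KL(\mu_0\|\pi)\le\log2,\qquad
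 \KL(\mu_t\|\pi)\le e^{-\eps t},\label{eq:mf-entropy}\\
 H_N'(t)\le-\eps I(P_t^N\|\pi^{\otimes N})+C\le-\eps H_N(t)+C
 \quad\text{for a.e. }t,\label{eq:N-entropy}
\end{gather}
and $H_N$ is locally absolutely continuous. Moreover,
\begin{equation}\label{eq:B}
 \|B(\cdot,y)\|\le C(1+|y|),\qquad
 \|B(\cdot,x)-B(\cdot,y)\|\le C(1+|y|)|x-y|.
\end{equation}

Three standard facts are also needed. First, the unit ball of $\cH^d$ is bounded
in $C_b^2$, and its second derivatives are equicontinuous on compact sets
\cite[Section~4.3]{SC08}. Second, the entropy variational inequality shows that
$\KL(\rho\|\pi)\le1$ implies
\begin{equation}\label{eq:small-sets}
 m_2(\rho)\le C,\qquad\rho(A)\le\frac{2}{\log(1/\pi(A))}
 \quad\text{if }0<\pi(A)<1 .
\end{equation}
Third, we use the HWI inequality of Otto and Villani \cite{OV00}, in the form of
\cite[Corollary~20.13]{Vil09}. If $\Pi\propto e^{-U}$ with $U$ smooth and convex
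on a Euclidean space, and $P,Q$ have finite second moments, then
\begin{equation}\label{eq:HWI}
 \KL(P\|\Pi)\le\KL(Q\|\Pi)+W_2(P,Q)\sqrt{I(P\|\Pi)} .
\end{equation}

\section{A long-lived oscillating solution}\label{sec:pattern}

In this section and the next, Assumption~\ref{ass:planar} holds and
$\eps\le1/3$, so that $\omega_\eps\ge1$.

\subsection{The target and the initial law}

The space $\cH^2$ contains a nonzero field of the form $f_0(r)e_\theta$. In case
(a) take $re^{-r^2/2}e_\theta$, and otherwise take
$(-\partial_2\Psi,\partial_1\Psi)$. Fix a nonnegative
$g\in C_c^\infty((0,\infty))$ with $gf_0\not\equiv0$. For an integer $n\ge3$ put
\[
 U_n:=n^{-2}g(r)\cos n\theta,\qquad V:=\tfrac12|x|^2+U_n .
\]
Then
\begin{equation}\label{eq:Un}
 |\nabla^jU_n|\le Cn^{j-2}\quad(0\le j\le3),\qquad
 \nabla^2U_n=-\frac{g(r)}{r^2}\cos(n\theta)\,e_\theta\otimes e_\theta+O(1/n).
\end{equation}
We scale $g$ once and for all so that the operator norm of $\nabla^2U_n$ is at
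most $1/2$ for every $n$.

Let $\gamma$ be the standard Gaussian law. Fix a smooth $h:[0,\infty)\to[0,1]$
that vanishes on $[0,1]$ and equals one on $[2,\infty)$, and define the
probability laws
\[
 \mu_*:=\bigl(1+\tfrac14\cos n\theta\bigr)\gamma,\qquad
 \mu_0:=\bigl(1+\tfrac14h(nr)\cos n\theta\bigr)\gamma .
\]
We have
\begin{equation}\label{eq:initial}
 |\log(\pi/\gamma)|\le Cn^{-2},\qquad\KL(\mu_0\|\mu_*)\le Cn^{-2}.
\end{equation}
For large $n$ it follows that $2/3\le\mu_0/\pi\le3/2$, so $(V,\mu_0)\in\cC$.

Let $G_n$ be the dihedral group generated by $\theta\mapsto\theta+2\pi/n$ and
$\theta\mapsto-\theta$. Call a law $\rho$ \emph{admissible} if it is
$G_n$-invariant, has a positive $C^1$ density, and satisfies
$\KL(\rho\|\pi)\le1$. Since $B(Qx,Qy)=QB(x,y)$ for $Q\in G_n$, the velocity of an
admissible law is equivariant: $v_\rho(Qx)=Qv_\rho(x)$. By uniqueness and
\eqref{eq:mf-entropy}, every $\mu_t$ is admissible.

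\subsection{The Stein velocity is almost radial}

Fix $R\ge2$ and let $A_R:=\{1/R\le|x|\le R\}$. Constants in this subsection may
depend on $R$. We denote by $\bar\rho$ the density of $|x|$ under $\rho$, and
abbreviate $I=I(\rho\|\pi)$ and $v=v_\rho$.

\begin{lemma}[Radial marginal]\label{lem:marginal}
Let $\rho$ be admissible and let $E\subset[1/R,R]$ be an interval. Let $m_E$ be
the mass of the ring $\{|x|\in E\}$, and let $I_E$ be its contribution to $I$.
Then
\begin{equation}\label{eq:ring-sup}
 \sup_E\bar\rho\le C\,m_E/|E|+\sqrt{m_EI_E}.
\end{equation}
Consequently, for every $\delta>0$,
\begin{equation}\label{eq:marginal-sup}
 \bar\rho\le C_\delta+\delta\sqrt I\qquad\text{on }[1/R,R].
\end{equation}
\end{lemma}

\begin{proof}
Differentiate $\bar\rho(r)=r\int\rho\,d\theta$ and write
$\partial_r\rho=\rho\,\{\partial_r\log(\rho/\pi)-\partial_rV\}$. Cauchy--Schwarz
gives $\int_E|\bar\rho'|\le Cm_E+\sqrt{m_EI_E}$, which proves
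\eqref{eq:ring-sup}. By \eqref{eq:small-sets}, $m_E\le\delta^2$ when $|E|$ is
small in terms of $\delta$. This gives \eqref{eq:marginal-sup}.
\end{proof}

The next lemma is the only place where the four cases of
Assumption~\ref{ass:planar} need different arguments.

\begin{lemma}[Nonradial part of the velocity]\label{lem:leak}
For every $\delta>0$ there is $K=K(R,\delta)$ with the following property. If
$n\ge K\omega_\eps$ and $\rho$ is admissible, then some radial field $b(r)e_r$
satisfies
\begin{equation}\label{eq:leak}
 \int_{A_R}\{n+\bar\rho(r)\}\,|v-b(r)e_r|\,d\rho
 \le\delta\{\cD(\rho)+\eps n^2\}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: equivariant polynomials.}
Identify $\R^2$ with $\mathbb C$, and let $P=\sum c_{pq}z^p\bar z^q$ be a
$G_n$-equivariant polynomial field of degree at most $n-2$. Equivariance under
rotation forces $p-q\equiv1\pmod n$, hence $p-q=1$. Equivariance under reflection
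forces real coefficients. Thus $P$ is radial. In case (a), $e^{r^2/2}v$ is an
affine field, so $v$ is radial and the proof is complete.

\emph{Step 2: low frequencies.}
In the other cases, split the integral \eqref{eq:fourier} at $|\xi|=n/(e^2R)$ and
write $v=v^\lo+v^\hi$. Both parts are real and equivariant, because $\Lambda$ is
rotation invariant. By Step~1, the Taylor polynomial of $v^\lo$ of degree $n-2$
at the origin is a radial field $b(r)e_r$. On $A_R$,
\[
 |v^\lo-b(r)e_r|\le\frac{(n/e^2)^{n-1}}{(n-1)!}\,\Psi(0)^{1/2}\|v\|
 \le Ce^{-n}\|v\|.
\]
By \eqref{eq:marginal-sup}, a field bounded by $\delta'\sqrt\eps\,\|v\|$
contributes at most
\[
 \delta'\sqrt\eps\,\|v\|\,(n+C+\sqrt I)\le C\delta'\{\cD(\rho)+\eps n^2\}
\]
to the left side of \eqref{eq:leak}. For any given $\delta'$, this covers
$v^\lo-b(r)e_r$ once $K$ is large.

\emph{Step 3: high frequencies in cases (b) and (d).}
We have $|v^\hi|\le\Lambda(|\xi|>n/(e^2R))^{1/2}\|v\|$. The first factor is at
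most $Ce^{-cn}$ in case (b). In case (d) it is at most $Cn^{-2}$, since
$\Psi\in C^4$ implies that $\Lambda$ has a fourth moment. In both cases it is at
most $\delta'\sqrt\eps$ for large $K$.

\emph{Step 4: high frequencies in case (c).}
Here a supremum bound would lose a factor $\sqrt n$, so we work ring by ring. Put
$s:=\nu+1>3$ and $\omega:=\omega_\eps$, so that $\sqrt\eps=\omega^{-s}$ and
$\cH=H^s(\R^2)$. Divide $[1/R,R]$ into $\lceil4R^2\omega\rceil$ equal closed
intervals $E_i$. Let $m_i:=m_{E_i}$, let $\sigma_i$ be the maximum of $|v^\hi|$ on
the $i$th ring, and set
\[
 m:=\max_im_i,\qquad\Sigma^2:=\sum_i\sigma_i^2 .
\]
By \eqref{eq:ring-sup}, $\omega\le n$ and Cauchy--Schwarz,
\begin{equation}\label{eq:two-terms}
 \int_{A_R}(n+\bar\rho)|v^\hi|\,d\rho
 \le Cn\Sigma\Bigl(\sum_im_i^2\Bigr)^{1/2}+m^{3/2}\,\Sigma\sqrt I .
\end{equation}

By symmetry, each $\sigma_i$ is attained at $n$ equally spaced points of a
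circle. The discs of radius $1/n$ around all these points have bounded overlap.
Summing the Sobolev inequality
$|f(x)|^2\le C\int_{|y-x|\le1/n}(n^2|f|^2+n^{-2}|\nabla^2f|^2)\,dy$ over them
gives $n\Sigma^2\le Cn^{2-2s}\|v^\hi\|^2$. Also
$|\widehat\cJ_\rho(\xi)|\le C(1+|\xi|)$ in \eqref{eq:fourier}. Hence
\begin{equation}\label{eq:Sigma}
 \Sigma\le Cn^{1/2-s}\|v^\hi\|,\qquad\|v^\hi\|\le\min\{\|v\|,Cn^{2-s}\}.
\end{equation}

We next bound the ring masses in terms of $\|v\|$. Let $\psi\ge0$ be smooth and
supported in $[1/(2R),2R]$. Let $\zeta$ be a fixed compactly supported cutoff
equal to one on $[0,2R]$, and take $\phi=\zeta(r)\bigl(\int_0^r\psi\bigr)e_r$.
Then $|\cT_\pi\phi-\psi(r)|\le C\|\psi\|_{L^1}$ and
$\|\phi\|\le C\|\psi\|_{H^{s-1}(\R)}$, so \eqref{eq:witness} gives
\begin{equation}\label{eq:test}
 \int\psi\,\bar\rho\,dr\le C\|\psi\|_{L^1}+C\|v\|\,\|\psi\|_{H^{s-1}(\R)} .
\end{equation}
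Apply this to $\psi=\sum_im_i\psi_i$, where $\psi_i\ge\mathbf 1_{E_i}$ is a
rescaled fixed bump supported in the tripled interval. We have
$\|\psi\|_{L^1}\le C/\omega$. Moreover
$\|\psi\|_{H^q}\le C\omega^{q-1/2}(\sum m_i^2)^{1/2}$, for integers $q\ge0$ by
bounded overlap and for real $q\ge0$ by interpolation. Therefore
\[
 \Bigl(\sum_im_i^2\Bigr)^{1/2}\le C\omega^{-1/2}+C\omega^{s-3/2}\|v\|.
\]
Since $n\ge K\omega$, the first term of \eqref{eq:two-terms} is at most
\[
 CK^{3/2-s}\bigl\{\omega\sqrt\eps\,\|v\|+\|v\|^2\bigr\}
 \le CK^{3/2-s}\{\cD(\rho)+\eps n^2\}.
\]

For the second term we claim that
\begin{equation}\label{eq:claim}
 m^{3/2}\omega^{1/2}\|v^\hi\|\le C\|v\|.
\end{equation}
Let $c_1=c_1(R)>0$ be small. If $c_1m\le\omega^{-1/3}$, the claim is immediate.
Otherwise the heaviest interval $E_i$ lies in a concentric interval of length
$c_1m$. Apply \eqref{eq:test} to a single rescaled bump equal to one there. For
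small $c_1$ this gives $m\le m/2+C\|v\|m^{3/2-s}$, that is,
$m^{s-1/2}\le C\|v\|$. Using \eqref{eq:Sigma}, $\omega^{-1}\le m^3$, $m\le1$ and
$s>3$, we obtain
\[
 m^{3/2}\omega^{1/2}\|v^\hi\|\le Cm^{3/2}\omega^{5/2-s}\le Cm^{3s-6}
 \le Cm^{s-1/2}\le C\|v\|.
\]
This proves \eqref{eq:claim}. The second term of \eqref{eq:two-terms} is thus at
most $CK^{1/2-s}\|v\|\sqrt{\eps I}\le CK^{1/2-s}\cD(\rho)$. Taking $K$ large
finishes the proof.
\end{proof}

\subsection{Persistence of the pattern}

A radial velocity preserves the law of the angle, so it cannot dissipate the
entropy stored in the angular pattern. To use this we must cut off the origin and
infinity. A cutoff fixed in space would be crossed by the radial flow, whose
cumulative effect we do not control. We therefore cut off in the radial
\emph{quantile}, which every radial flow preserves.

\begin{proposition}[Persistence for the diffusive time]\label{prop:persist}
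For every $\eta\in(0,1)$ there are $K_\eta\ge1/\eta$ and $c_\eta\in(0,1)$ such
that, whenever $n\ge K_\eta\omega_\eps$,
\begin{equation}\label{eq:persist}
 \KL(\mu_t\|\mu_*)+\int_0^t\cD(\mu_s)\,ds\le\eta,
 \qquad0\le t\le\frac{c_\eta}{\eps n^2}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\ell:=\log(1+\frac14\cos n\theta)$, so that $|\ell|\le1$,
$|\nabla\ell|\le n/r$ and $e_r\cdot\nabla\ell=0$. We have
\[
 \KL(\rho\|\pi)=\KL(\rho\|\mu_*)+\int\ell\,d\rho+\int\log(\gamma/\pi)\,d\rho .
\]
Together with \eqref{eq:mf-entropy} and \eqref{eq:initial}, this gives
\begin{equation}\label{eq:casimir}
 \KL(\mu_t\|\mu_*)+\int_0^t\cD(\mu_s)\,ds
 \le Cn^{-2}+\int\ell\,d(\mu_0-\mu_t).
\end{equation}

Choose $\chi\in C_c^\infty((0,1))$ with $0\le\chi\le1$ and
$\int_0^1(1-\chi)\le\eta/8$. Define
\[
 F_t(r):=\mu_t(|x|\le r),\qquad\Phi(t):=\int\chi(F_t(|x|))\,\ell\,d\mu_t .
\]
Since $F_t(|X_t|)$ is uniformly distributed,
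$|\Phi(t)-\int\ell\,d\mu_t|\le\eta/8$. By \eqref{eq:small-sets}, the function
$\chi(F_t(|x|))$ is supported in $A_R$ for some $R=R(\eta)$. Thus $\Phi$ is $C^1$
for $t>0$. It is continuous at $0$, because $\mu_t\to\mu_0$ weakly and hence
$F_t\to F_0$ uniformly.

Fix $t>0$, and let $b$ be given by Lemma~\ref{lem:leak} for $\rho=\mu_t$, with
$\delta$ to be chosen. At this time the Fokker--Planck equation reads
\[
 \partial_t\mu_t=-\nabla\cdot\{\mu_t(be_r+w)\},\qquad
 w:=v_t-be_r-\eps\nabla\log(\mu_t/\pi).
\]
Hence $\partial_tF_t=-b\bar\mu_t-j$, where $j(r)$ is the outward flux of $\mu_tw$
through the circle of radius $r$. Also $\partial_rF_t=\bar\mu_t$. The terms
containing $b$ cancel in $\Phi'$, leaving
\[
 \Phi'(t)=\int\Bigl[\chi'(F_t)\,\ell\,\{\bar\mu_t\,w\cdot e_r-j\}
 +\chi(F_t)\,w\cdot\nabla\ell\Bigr]d\mu_t .
\]
Since $\int_{A_R}|j|\,d\mu_t=\int_{1/R}^R|j|\,\bar\mu_t\,dr
\le\int_{A_R}\bar\mu_t|w|\,d\mu_t$, we get
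\[
 |\Phi'(t)|\le C_\eta\int_{A_R}(n+\bar\mu_t)|w|\,d\mu_t .
\]
Lemma~\ref{lem:leak} bounds the contribution of $v_t-be_r$ to the last integral.
By \eqref{eq:marginal-sup}, with $I=I(\mu_t\|\pi)$, the Langevin part contributes
at most
\[
 \eps\,(n+C_{\eta,\delta}+\delta\sqrt I)\sqrt I
 \le2\delta\,\eps I+C'_{\eta,\delta}\,\eps n^2 .
\]
Choosing $\delta=1/(6C_\eta)$ gives
$|\Phi'(t)|\le\frac12\cD(\mu_t)+C'_\eta\eps n^2$. Substitution into
\eqref{eq:casimir} yields
\[
 \KL(\mu_t\|\mu_*)+\frac12\int_0^t\cD(\mu_s)\,ds
 \le Cn^{-2}+\frac\eta4+C'_\eta\eps n^2t .
\]
The right side is at most $\eta/2$ if $K_\eta$ is large and $c_\eta$ is small.
\end{proof}

\section{Instability and lower bounds}\label{sec:lower}

\subsection{The linearized operator}

Define a bilinear form $\cB$ and a self-adjoint operator $M$ on $\cH^2$ by
\begin{equation}\label{eq:M}
 \cB(\phi,\psi):=\frac18\int\frac{g(r)}{r^2}\,\phi_\theta\psi_\theta\,d\gamma,
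 \qquad
 \langle M\phi,\psi\rangle:=\cB(\phi,\psi)
 -\int\cT_\gamma\phi\;\cT_\gamma\psi\,d\gamma .
\end{equation}
Neither depends on $n$ or $\eps$. A weakly null sequence in $\cH^2$ tends to zero
pointwise and boundedly, together with its first derivatives. Dominated
convergence therefore shows that $M$ is compact. The field $\phi=f_0(r)e_\theta$
satisfies $\cT_\gamma\phi=0$ and $\cB(\phi,\phi)>0$. Hence $M$ has an eigenvalue
$\lambda_0>0$, with a unit eigenvector $\phi_0$. Fix $\lambda\in(0,\lambda_0/2)$
such that $2\lambda$ is not in the spectrum of $M$, and set
\[
 \kappa:=\min\{\lambda,\operatorname{dist}(2\lambda,\operatorname{spec}M)\}>0 .
\]

For $\psi\in\cH^2$ write $\cT_\pi\psi=\cT_\gamma\psi+f_\psi$, where
$f_\psi:=-\psi\cdot\nabla U_n$. If $\|\psi\|\le1$, then \eqref{eq:Un} gives
\begin{equation}\label{eq:f}
 |f_\psi|\le\frac Cn,\qquad
 \nabla f_\psi=\frac{g(r)}{r^2}\cos(n\theta)\,\psi_\theta\,e_\theta+O(1/n),
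 \qquad|\nabla^2f_\psi|\le Cn .
\end{equation}

\begin{lemma}[Response to a small displacement]\label{lem:linear}
Fix $C_0<\infty$, and let $\eta\in(0,1)$ and $n\ge1/\eta$. Let $X$ have a law
$\rho$ with $\KL(\rho\|\mu_*)\le\eta$, and let $u\in\cH^2$ satisfy
$\|u\|\le\eta/n$. Suppose that the random vector $Z$ satisfies
\begin{equation}\label{eq:Z}
 |Z|\le C_0\|u\|\ \text{ a.s.},\qquad
 \|Z-u(X)\|_{L^2}\le C_0\sqrt\eta\,\|u\| .
\end{equation}
Then, for $\|\psi\|\le1$,
\begin{align}
 \E\{f_\psi(X+Z)-f_\psi(X)\}&=\cB(u,\psi)+o(1)\|u\|,\label{eq:lin-f}\\
 \E\{\cT_\pi\psi(X+Z)-\cT_\pi\psi(X)\}&=\langle Mu,\psi\rangle+o(1)\|u\|.
 \label{eq:lin-T}
\end{align}
Here $o(1)\to0$ as $\eta\to0$, uniformly in $n,X,Z,u$ and $\psi$.
\end{lemma}

\begin{proof}
Let $f$ be either $f_\psi$ or $\cT_\gamma\psi$, so that
$|\nabla f|\le C(1+|x|)$. The entropy bound gives $m_2(\rho)\le C$. We first have
\[
 \E\{f(X+Z)-f(X)\}=\E\{Z\cdot\nabla f(X)\}+o(1)\|u\|.
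\]
For $f_\psi$ the remainder is at most $Cn\|u\|^2\le C\eta\|u\|$. For
$\cT_\gamma\psi$ the gradients are equicontinuous on each ball, and the
complement of a large ball is controlled by $m_2(\rho)$.

Replacing $Z$ by $u(X)$ costs $C\sqrt\eta\,\|u\|$. Replacing $\rho$ by $\mu_*$
then costs
\[
 C\|u\|\int(1+|x|)\,d|\rho-\mu_*|\le C\eta^{1/4}\|u\|,
\]
by Cauchy--Schwarz and Pinsker's inequality. It remains to evaluate
$\int u\cdot\nabla f\,d\mu_*$.

The functions $u\cdot\nabla\cT_\gamma\psi$ and $gr^{-2}u_\theta\psi_\theta$, for
$u,\psi$ in the unit ball, form a precompact subset of $L^1(\gamma)$. The
Riemann--Lebesgue lemma therefore applies to them uniformly. The mean of
$\cos y\,(1+\frac14\cos y)$ is $1/8$, so \eqref{eq:f} gives \eqref{eq:lin-f}. For
$f=\cT_\gamma\psi$ the limit is
$\int u\cdot\nabla\cT_\gamma\psi\,d\gamma=-\int\cT_\gamma u\,\cT_\gamma\psi\,d\gamma$.
Adding the two gives \eqref{eq:lin-T}.
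\end{proof}

\subsection{Separation of mean-field solutions}

\begin{theorem}[Exponentially close data separate]\label{thm:separate}
Under Assumption~\ref{ass:planar}, there are $c,\eps_0>0$ with the following
property. For each $\eps\le\eps_0$ there are pairs $(V,\mu_0)$ and
$(V,\tilde\mu_0)$ in $\cC$, and a time $\tau\le T_\eps$, such that
$|d\tilde\mu_0/d\mu_0-1|\le e^{-cT_\eps}$, while the corresponding solutions of
\eqref{eq:nonlinear} satisfy
\begin{equation}\label{eq:separate}
 \|\tilde\mu_\tau-\mu_\tau\|_\TV\ge c,\qquad
 \KSD_\pi(\tilde\mu_\tau,\mu_\tau)\ge\frac c{\omega_\eps},\qquad
 W_1(\tilde\mu_\tau,\mu_\tau)\ge\frac c{\omega_\eps}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the perturbation.}
Let $\eta$ be small, depending only on the kernel. Constants $C$ below do not
depend on $\eta$. Take $\eps\le\eta$ and
\[
 n:=\lceil K_\eta\omega_\eps\rceil,\qquad T:=\frac{c_\eta}{\eps n^2},\qquad
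 \delta_0:=\frac\eta n\,e^{-\lambda T/2}.
\]
Let $V,\mu_0$ be as in Section~\ref{sec:pattern}. Choose
$\phi^\circ\in C_c^\infty(\R^2;\R^2)$ with $|\phi^\circ|\le C$ and
$\|\phi^\circ-\phi_0\|_{L^2(\gamma)}\le\eta$. For $X_0\sim\mu_0$, let
$\tilde\mu_0$ be the law of $\tilde X_0:=X_0+\delta_0\phi^\circ(X_0)$.

For fixed $\eta$ and $\eps\to0$, we have $T\asymp T_\eps\to\infty$ and $n=O(T)$.
Thus $x\mapsto x+\delta_0\phi^\circ(x)$ is a diffeomorphism for small $\eps$, and
it is the identity outside a fixed compact set. Since
$|\nabla\log\mu_0|\le C(n^2+|x|)$, a change of variables gives
\[
 |d\tilde\mu_0/d\mu_0-1|\le C_\eta n^2\delta_0\le e^{-\lambda T/4}
\]
for small $\eps$. In particular $(V,\tilde\mu_0)\in\cC$.

Let $X_t$ and $\tilde X_t$ solve \eqref{eq:nonlinear} from $X_0$ and
$\tilde X_0$, with the same Brownian motion. Set
\[
 Z_t:=\tilde X_t-X_t,\qquad
 u_t:=\delta_0\phi_0+\int_0^t(v_{\tilde\mu_s}-v_s)\,ds\in\cH^2,\qquad
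 e_t:=\dot u_t-Mu_t .
\]
The curve $u$ is $C^1$ by \eqref{eq:B}, and \eqref{eq:witness} gives
\[
 \langle\dot u_t,\psi\rangle=\E\{\cT_\pi\psi(X_t+Z_t)-\cT_\pi\psi(X_t)\}.
\]
By Proposition~\ref{prop:persist} and \eqref{eq:lin-T}, the following holds for
any given $C_0$ once $\eta$ is small:
\begin{equation}\label{eq:implication}
 \text{if $t\le T$, $\|u_t\|\le\eta/n$, and $(X_t,Z_t,u_t)$ satisfies
 \eqref{eq:Z}, then }\|e_t\|\le\tfrac\kappa2\|u_t\|.
\end{equation}
These hypotheses hold at $t=0$. Let $\tau$ be the largest time in $[0,T]$ such
that
\begin{equation}\label{eq:bootstrap}
 \|e_t\|\le\kappa\|u_t\|\quad\text{and}\quad\|u_t\|\le\eta/n
 \qquad\text{for all }t\le\tau .
\end{equation}

\emph{Step 2: exponential growth.}
Put $q_t:=\langle(M-2\lambda)u_t,u_t\rangle$, so that $q_0>0$. Since
$\|(M-2\lambda)u\|\ge\kappa\|u\|$ for every $u$, on $[0,\tau]$ we have
\[
 \tfrac12\dot q_t=\|(M-2\lambda)u_t\|^2+2\lambda q_t
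 +\langle(M-2\lambda)u_t,e_t\rangle\ge2\lambda q_t .
\]
Thus $q_t$ stays positive, and
\begin{equation}\label{eq:cone}
 \langle Mu_t,u_t\rangle\ge2\lambda\|u_t\|^2,\qquad
 \langle\dot u_t,u_t\rangle\ge\lambda\|u_t\|^2 .
\end{equation}
Consequently, for $s\le t\le\tau$,
\begin{equation}\label{eq:growth}
 \|u_s\|\le e^{-\lambda(t-s)}\|u_t\|,\qquad
 \|\dot u_s\|\le Ce^{-\lambda(t-s)}\|u_t\| .
\end{equation}
The choice of $\delta_0$ now forces $\tau\le T/2$.

\emph{Step 3: closing the bootstrap.}
We verify \eqref{eq:Z} for $t\le\tau$, with $C_0$ independent of $\eta$. The
noise cancels in $Z$, so
\[
 \dot Z_t=\dot u_t(\tilde X_t)+y_t,\qquad|y_t|\le C(\|v_t\|+\eps)|Z_t| .
\]
By \eqref{eq:persist}, $\int_0^T\|v_s\|^2ds\le\eta$. Since $\eps\le\eta$ and
$m_2(\mu_s)\le C$, for $s\le t\le T$ we get
\begin{equation}\label{eq:slow}
 \int_s^t(\|v_{s'}\|+\eps)\,ds'+\|X_t-X_s\|_{L^2}\le C\sqrt\eta\,(1+t-s).
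\end{equation}
For small $\eta$, the Gr\"onwall factor for $|Z|$ between times $s$ and $t$ is
therefore at most $2e^{\lambda(t-s)/2}$. With \eqref{eq:growth} this gives
$|Z_t|\le C\|u_t\|$ almost surely. Next,
\[
 Z_t-u_t(X_t)=\delta_0\{\phi^\circ(X_0)-\phi_0(X_t)\}
 +\int_0^t\{\dot u_s(\tilde X_s)-\dot u_s(X_t)\}\,ds+\int_0^ty_s\,ds .
\]
By \eqref{eq:growth}, \eqref{eq:slow} and $|Z_s|\le C\|u_s\|\le C\eta$, its $L^2$
norm is at most
\[
 C\|u_t\|\Bigl[\sqrt\eta\,(1+t)e^{-\lambda t}
 +\int_0^te^{-\lambda(t-s)}\bigl\{\sqrt\eta\,(1+t-s)+\|v_s\|\bigr\}ds\Bigr]
 \le C\sqrt\eta\,\|u_t\| .
\]
This proves \eqref{eq:Z}. By \eqref{eq:implication}, the first inequality in
\eqref{eq:bootstrap} is strict at time $\tau$. Since $\tau<T$, we conclude that
$\|u_\tau\|=\eta/n$.

\emph{Step 4: separation.}
By \eqref{eq:cone},
$\KSD_\pi(\tilde\mu_\tau,\mu_\tau)=\|\dot u_\tau\|\ge\lambda\eta/n$. Let
$\psi:=u_\tau/\|u_\tau\|$. Then \eqref{eq:M} and \eqref{eq:cone} give
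$\cB(u_\tau,\psi)\ge2\lambda\|u_\tau\|$. For small $\eta$, \eqref{eq:lin-f} yields
\[
 \int f_\psi\,d(\tilde\mu_\tau-\mu_\tau)\ge\lambda\eta/n .
\]
By \eqref{eq:f}, $|f_\psi|\le C/n$ and $|\nabla f_\psi|\le C$. These two bounds
give the total variation and $W_1$ estimates in \eqref{eq:separate}.
\end{proof}

\subsection{Lower bounds for propagation of chaos}

\begin{theorem}[Exponentially many particles are necessary]\label{thm:lower}
Under Assumption~\ref{ass:planar}, there are $c,\eps_0>0$ such that, for all
$\eps\le\eps_0$ and $1\le N\le\exp(cT_\eps)$,
\[
 \cE_N(\eps)\ge c,\qquad
 \sup_{(V,\mu_0)\in\cC}\ \sup_{t\ge0}\ \E\,\mathsf d(\mu_t^N,\mu_t)
 \ge\frac c{\omega_\eps}\quad\text{for }\mathsf d\in\{\KSD_\pi,W_1\}.
\]
\end{theorem}

\begin{proof}
Take the two pairs of Theorem~\ref{thm:separate}, and call its constant $c_0$. If
$N\le e^{c_0T_\eps/2}$, then
\[
 p:=\|\mu_0^{\otimes N}-\tilde\mu_0^{\otimes N}\|_\TV\le e^{-c_0T_\eps/2}.
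\]
Both particle systems solve the same equation \eqref{eq:particles}. They can
therefore be coupled to coincide at all times with probability $1-p$. The
triangle inequality gives
\begin{align*}
 \|P^{(1)}_{N,\tau}-\mu_\tau\|_\TV
 +\|\tilde P^{(1)}_{N,\tau}-\tilde\mu_\tau\|_\TV&\ge c_0-p,\\
 \E\,\mathsf d(\mu_\tau^N,\mu_\tau)
 +\E\,\mathsf d(\tilde\mu_\tau^N,\tilde\mu_\tau)&\ge(1-p)\,c_0/\omega_\eps .
\end{align*}
Since $p\to0$ as $\eps\to0$, the result follows.
\end{proof}

\begin{remark}[Other particle schemes]
This proof uses only that the particle system sees $\mu_0$ through $N$
independent samples. The same lower bounds hold for any method of approximating
$\mu_t$ from $V$ and such samples, whatever its computational cost.
\end{remark}

\section{Upper bounds using cutoff}\label{sec:upper}

\subsection{Estimates for general kernels}

In this subsection $d$ is arbitrary, $\eps\in(0,1]$ and $(V,\mu_0)\in\cC$. We use
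the synchronous coupling of \cite[Proposition~5.8]{BK26}, but control its random
Gr\"onwall coefficient by polynomial moments. This removes the dependence on
$\eps$.

\begin{proposition}[Finite-time bound with a noise-independent exponent]
\label{prop:finite}
There are $C,L\in(0,\infty)$, depending only on $k$ and $d$, such that
\[
 W_2^2(P_t^N,\mu_t^{\otimes N})+\eps\,\KL(P_t^N\|\mu_t^{\otimes N})\le Ce^{Lt},
 \qquad t\ge0 .
\]
\end{proposition}

\begin{proof}
Let $\bar X_i$ solve \eqref{eq:nonlinear} with the initial value and Brownian
motion of $X_i^N$. Set
\[
 D_N:=\frac1N\sum_i|X_i^N-\bar X_i|^2,\qquad
 Q_N:=\frac1N\sum_i|\bar X_i|^2,\qquad
 \Delta_t:=\|v_{\mu_t^N}-v_t\| .
\]
By \eqref{eq:B} and \eqref{eq:small-sets}, $\|v_t\|\le C$. The mean-field drift is
thus uniformly Lipschitz, and $D_N'\le CD_N+C\Delta_t^2$. Inserting the empirical
measure of the independent $\bar X_i$ and using \eqref{eq:B}, we get
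\[
 \E\Delta_t^2\le C\,\E\{(1+Q_N)D_N\}+C/N .
\]
The drift of the $i$th particle is at most $C(1+|x_i|+N^{-1}\sum_j|x_j|)$. By
It\^o's formula and exchangeability, the eighth moments of $X_i^N(t)$ are at most
$Ce^{Ct}$, and the same holds for $\bar X_i(t)$. Hence
\[
 \E D_N^2\le Ce^{Ct},\qquad\E(Q_N-m_2(\mu_t))^4\le Ce^{Ct}/N^2 .
\]
Since $1+Q_N\le C+(Q_N-m_2(\mu_t))^2$, Cauchy--Schwarz gives
$\E\Delta_t^2\le C\E D_N+Ce^{Ct}/N$. Gr\"onwall's lemma then yields
$\E D_N+\E\Delta_t^2\le Ce^{Lt}/N$, which proves the Wasserstein bound. Finally,
the entropy chain rule \cite[Lemma~A.1]{BK26} and Young's inequality give
\[
 \KL(P_t^N\|\mu_t^{\otimes N})
 \le\frac1{4\eps}\int_0^t\sum_i\E|(v_{\mu_s^N}-v_s)(X_i^N(s))|^2ds
 \le\frac{CN}\eps\int_0^t\E\Delta_s^2\,ds.\qedhere
\]
\end{proof}

\begin{proposition}[Reduction to the mean-field entropy]\label{prop:cutoff}
With $t_N:=(\log N)/(2L)$,
\[
 \sup_{t\ge0}\|P_{N,t}^{(1)}-\mu_t\|_\TV^2
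 \le C\bigl\{\KL(\mu_{t_N}\|\pi)+(\eps\sqrt N)^{-1/2}\bigr\}.
\]
\end{proposition}

\begin{proof}
We may assume $\eps\sqrt N\ge1$. For $t\le t_N+1$, Proposition~\ref{prop:finite},
superadditivity of entropy and Pinsker's inequality bound the squared distance by
$C/(\eps\sqrt N)$.

Integrating \eqref{eq:N-entropy} over $[0,t_N+1]$, with $H_N(0)\le N$, gives a
time $t'\in[t_N,t_N+1]$ at which $I(P_{t'}^N\|\pi^{\otimes N})\le CN/\eps$. At
that time $W_2^2(P_{t'}^N,\mu_{t'}^{\otimes N})\le C\sqrt N$. By \eqref{eq:HWI},
\[
 H_N(t')/N\le\KL(\mu_{t'}\|\pi)+C(\eps\sqrt N)^{-1/2}.
\]
For $t\ge t'$, \eqref{eq:N-entropy} gives $H_N(t)\le H_N(t')+C/\eps$. Comparing
both laws with $\pi$, we also have
\[
 \|P_{N,t}^{(1)}-\mu_t\|_\TV^2\le H_N(t)/N+\KL(\mu_t\|\pi).
\]
The claim follows because $\KL(\mu_t\|\pi)$ is nonincreasing.
\end{proof}

\begin{theorem}[An exponent linear in the noise]\label{thm:upper}
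Under Assumption~\ref{ass:kernel}, $\cE_N(\eps)\le CN^{-c\eps}$ for all $N\ge1$
and $\eps\in(0,1]$.
\end{theorem}

\begin{proof}
The bound is trivial if $\eps\log N\le1$. Otherwise
$(\eps\sqrt N)^{-1/2}\le CN^{-1/8}$, and \eqref{eq:mf-entropy} gives
$\KL(\mu_{t_N}\|\pi)\le N^{-\eps/(2L)}$. Apply Proposition~\ref{prop:cutoff}.
\end{proof}

\subsection{Using the Stein dissipation}

To go below $\eps=1/\log N$, we let the Stein term control the frequencies up to
some level $\Omega$, and use the noise only above that level.

\begin{assumption}[Decaying stationary kernel]\label{ass:decay}
We have $d=2$ and $k(x,y)=\Psi(x-y)$, with $\widehat\Psi>0$ everywhere. For some
$b>4$,
\[
 0<\Psi(z)\le C(1+|z|)^{-b},\qquad|\nabla\Psi(z)|\le C(1+|z|)\Psi(z).
\]
\end{assumption}

\begin{lemma}[Slow growth of moments]\label{lem:moments}
Under Assumption~\ref{ass:decay}, $m_p(\mu_t)\le C_p(1+t)^{p/b}$ for every $p>b$,
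uniformly over $\cC$ and $\eps\in(0,1]$.
\end{lemma}

\begin{proof}
With $z=x-y$, \eqref{eq:class} gives $x\cdot\nabla V(y)\ge|x|^2/2-2|x||z|$. Hence
\[
 x\cdot B(x,y)\le\Psi(z)\,|x|\,\{C(1+|z|)-|x|/2\}\le C(1+|x|)^{2-b},
\]
since the middle expression is positive only if $|x|\le2C(1+|z|)$. The Langevin
generator applied to $|x|^p$ is bounded above by $C_p$. Thus
$\frac d{dt}m_p(\mu_t)\le C_p\{1+m_p(\mu_t)\}^{1-b/p}$, which integrates to the
claim.
\end{proof}

\begin{proposition}[Relaxation time]\label{prop:relax}
Let Assumption~\ref{ass:decay} hold. Let $\mu^j$ solve \eqref{eq:nonlinear} with
noise $\eps_j\in(0,1]$ and data in $\cC$, with target $\pi_j=e^{-V_j}$. Suppose
that $t_j\to\infty$, $\Omega_j\to\infty$, and
\begin{equation}\label{eq:relax}
 \eps_j\Omega_j^2t_j\to\infty,\qquad
 t_j\min_{|\xi|\le\Omega_j}(1+|\xi|^2)\widehat\Psi(\xi)\to\infty .
\end{equation}
Then $\KL(\mu^j_{t_j}\|\pi_j)\to0$.
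\end{proposition}

\begin{proof}
By \eqref{eq:mf-entropy}, at some time in $(0,t_j]$ the solution is a law
$\rho_j$ with
\begin{equation}\label{eq:good-time}
 \|v_{\rho_j}\|^2\le1/t_j,\qquad
 I(\rho_j\|\pi_j)\le1/(\eps_jt_j)=o(\Omega_j^2).
\end{equation}
It suffices to show $\KL(\rho_j\|\pi_j)\to0$, and we may pass to subsequences
freely. By \eqref{eq:class} and \eqref{eq:small-sets}, we may assume that
$V_j\to V$ in $C^1_{\mathrm{loc}}$, where $\pi:=e^{-V}$ is a probability density,
and that $\rho_j\to\rho$ weakly. Fix a Schwartz probability density $\zeta$ with
$\zeta(0)>0$ and Fourier support in the unit ball.

\emph{Step 1: convergence in $W_2$.}
We identify the limit by testing, as in \cite{GM17}. Schwartz fields with compact
Fourier support belong to $\cH^2$ and are dense in the Schwartz space. Hence
\eqref{eq:witness} and \eqref{eq:good-time} give $\nabla\rho+\rho\nabla V=0$, so
$\rho=\pi$.

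Choose $1/b<a'<a<1/4$, and put $\phi_j(x):=x\,\zeta(x/t_j^a)/\zeta(0)$. Then
$\|\phi_j\|\le C\|\phi_j\|_{L^2}\le Ct_j^{2a}$, so
$\int\cT_{\pi_j}\phi_j\,d\rho_j\to0$. Also $\nabla\cdot\phi_j\to2$ boundedly and
locally uniformly. Splitting at $|x|=t_j^{a'}$ and using Lemma~\ref{lem:moments}
with $p$ large,
\[
 \int|(x-\phi_j)\cdot\nabla V_j|\,d\rho_j
 \le Ct_j^{a'-a}+C_p\,t_j^{\,p/b-(p-2)a'}\longrightarrow0 .
\]
It follows that $\int x\cdot\nabla V_j\,d\rho_j\to2=\int x\cdot\nabla V\,d\pi$.
The integrands converge locally uniformly and dominate $|x|^2/2$. Thus $|x|^2$ is
uniformly integrable under the $\rho_j$, and $W_2(\rho_j,\pi)\to0$.

\emph{Step 2: convergence in entropy.}
Let $\zeta_j:=\Omega_j^2\zeta(\Omega_j\,\cdot)$ and $\rho_j':=\rho_j*\zeta_j$.
Then $W_2(\rho_j,\rho'_j)\le C/\Omega_j$. By \eqref{eq:HWI} and
\eqref{eq:good-time},
\[
 \KL(\rho_j\|\pi_j)\le\int\rho'_j\log\rho'_j+\int V_j\,d\rho'_j+o(1).
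\]
Step~1 gives $\int V_j\,d\rho_j'\to\int V\,d\pi$. It remains to prove
$\limsup\int\rho'_j\log\rho'_j\le\int\pi\log\pi$.

Let $G$ be the kernel of $(1-\Delta)^{-1}$, so that
$G,\nabla G\in L^{3/2}(\R^2)$. With vector convolutions contracted,
\[
 \rho'_j=G*\rho'_j+\nabla G*(\rho_j\nabla V_j)*\zeta_j
 -\nabla G*\cJ_{\rho_j}*\zeta_j .
\]
The squared $L^2$ norm of the last term is at most
$C\int_{|\xi|\le\Omega_j}(1+|\xi|^2)^{-1}|\widehat\cJ_{\rho_j}|^2d\xi$. This tends
to zero by \eqref{eq:fourier}, \eqref{eq:relax} and \eqref{eq:good-time}. The
first two terms are convolutions of fixed $L^{3/2}$ functions with bounded tight
sequences of measures, so they are precompact in $L^{3/2}$. Therefore
$\rho'_j=p_j+q_j$ with $p_j\to\pi$ in $L^{3/2}$ and $q_j\to0$ in $L^2$, and we may
assume almost everywhere convergence. Since
$(\rho'_j\log\rho'_j)_+\le C(|p_j|^{3/2}+|q_j|^2)$, the integrals of the positive
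parts converge. Fatou's lemma for the negative parts completes the proof.
\end{proof}

\section{Concrete applications: the critical noise strength}\label{sec:critical}

Call a sequence $\eps_N^*$ \emph{sufficient} if $\cE_N(\eps_N)\to0$ for every
sequence $\eps_N\in(0,1]$ with $\eps_N/\eps_N^*\to\infty$. Call it
\emph{necessary} if there is $c>0$ such that $\cE_N(\eps)\ge c$ for all large $N$
and all $0<\eps\le c\,\eps_N^*$. Call it \emph{critical} if it is both.

\begin{theorem}[Sharp noise thresholds]\label{thm:critical}
Let $d=2$.
\begin{itemize}
\item[(i)] For $k(x,y)=(1+x\cdot y)e^{-(|x|^2+|y|^2)/2}$, the sequence
$(\log N)^{-1}$ is critical.
\item[(ii)] For the Mat\'ern kernel with $\nu>2$, the sequence
$(\log N)^{-1-1/\nu}$ is critical.
\item[(iii)] For $k(x,y)=(1+|x-y|^2)^{-\beta}$ with $\beta>2$, the sequence
$(\log N)^{-1}(\log\log N)^{-2}$ is critical.
\item[(iv)] For $k(x,y)=e^{-|x-y|^2/2}$, the sequence
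$(\log N)^{-1}(\log\log N)^{-2}$ is necessary, and
$(\log N)^{-1}(\log\log N)^{-1}$ is sufficient.
\item[(v)] For every kernel in Assumption~\ref{ass:planar}(d), $(\log N)^{-2}$ is
necessary and $(\log N)^{-1}$ is sufficient.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\mathsf K_\nu$ for the modified Bessel function. In (ii),
$\Psi(z)\propto|z|^\nu\mathsf K_\nu(|z|)$ decays exponentially, and
$|\nabla\Psi|/\Psi=\mathsf K_{\nu-1}/\mathsf K_\nu\le1$. In (iii),
\[
 \widehat\Psi(\xi)\propto|\xi|^{\beta-1}\mathsf K_{\beta-1}(|\xi|)
 \asymp(1+|\xi|)^{\beta-3/2}e^{-|\xi|}.
\]
In (iv), $\widehat\Psi(\xi)\propto e^{-|\xi|^2/2}$. Thus
Assumption~\ref{ass:decay} holds in (ii)--(iv), and
Assumption~\ref{ass:planar}(b) holds in (iii) and (iv).

Each necessity statement follows from Theorem~\ref{thm:lower} by solving
$\log N\le cT_\eps$ for $\eps$. Sufficiency in (i) and (v) follows from
Theorem~\ref{thm:upper}.

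In the remaining cases $\eps_N\sqrt N\to\infty$. By
Proposition~\ref{prop:cutoff}, it is enough that $\KL(\mu_{t_N}\|\pi)\to0$ along
every sequence of data in $\cC$. We check \eqref{eq:relax} with
$t_N=(\log N)/(2L)$. In (iii) take $\Omega_N=\frac12\log t_N$, and in (iv) take
$\Omega_N=\sqrt{\log t_N}$. In (ii) we need
\[
 \max\{1,(\eps_Nt_N)^{-1/2}\}\ll\Omega_N\ll t_N^{1/(2\nu)},
\]
and such $\Omega_N$ exists because $\eps_Nt_N^{1+1/\nu}\to\infty$.
\end{proof}

The lower bound also limits every polynomial estimate of the type proved in
\cite{BK26}.

\begin{corollary}[Exponent versus prefactor]\label{cor:tradeoff}
Under Assumption~\ref{ass:planar}, suppose that
$\cE_N(\eps)\le A_\eps N^{-a_\eps}$ for all $N\ge2$, with $a_\eps>0$. Then, for
small $\eps$,
\[
 A_\eps\ge c\exp(c\,a_\eps T_\eps).
\]
\end{corollary}

\begin{proof}
Take $N=\lfloor\exp(cT_\eps)\rfloor$ in Theorem~\ref{thm:lower}.
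\end{proof}

For the kernel in (i), a bounded prefactor forces $a_\eps=O(\eps)$. The exponent
in Theorem~\ref{thm:upper} therefore has the optimal order. For the Gaussian
kernel, any exponent independent of $\eps$, such as $1/2$, requires a prefactor
of at least $c\exp\{c\,\eps^{-1}\log^{-2}(1/\eps)\}$.

\section{Conclusion and discussion}\label{sec:discussion}

\subsection{Reaching the target versus following the flow}

By \eqref{eq:N-entropy}, $\limsup_{t\to\infty}H_N(t)/N\le C/(\eps N)$. Hence,
whenever $\eps\gg1/N$ lies below the thresholds above, the particles and the
mean-field law both end up near $\pi$, yet they can be a constant distance apart
at an intermediate time. The cutoff method of \cite{BBK26,BK26} pays an
exponential Gr\"onwall factor over the whole relaxation period. In cases
(i)--(iii) of Theorem~\ref{thm:critical}, the dynamics really amplifies errors by
such a factor, even for strongly log-concave targets.

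\subsection{Limitations and open questions}

For the Gaussian kernel, our necessary and sufficient conditions differ by a
factor $\log\log N$, and we do not know which is sharp. The lower bounds are
proved only in dimension two, where the radius is the sole slow variable and the
quantile cutoff is available.

The lower bounds are worst-case statements over $\cC$. The initial law may depend
on $\eps$ and $N$. In cases (b)--(d) of Assumption~\ref{ass:planar}, the target
also depends on $\eps$, and its third derivatives are of order $\omega_\eps$.
These derivatives do not enter the bounds of \cite{BK26} or of
Section~\ref{sec:upper}. We have not determined the small-noise behavior for a
single fixed smooth target and initial law.

\begin{thebibliography}{HMRW85}

\bibitem[BBK26]{BBK26}
K.~Balasubramanian, S.~Banerjee, and A.~Korba.
Uniform-in-time propagation-of-chaos for Stein variational gradient descent.
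arXiv:2607.00149, 2026.

\bibitem[Ban26]{Ban26}
S.~Banerjee.
Metastability and sharp propagation-of-chaos thresholds for mean-field
interacting diffusions on the circle. arXiv:2610.08755, 2026.

\bibitem[BBG25]{BBG25}
S.~Banerjee, K.~Balasubramanian, and P.~Ghosal.
Improved finite-particle convergence rates for Stein variational gradient
descent. \emph{ICLR}, 2025.

\bibitem[BK26]{BK26}
S.~Banerjee and D.~Kim.
Quantitative target convergence and uniform-in-time propagation of chaos for
Langevin-regularized SVGD. arXiv:2608.28827, 2026.

\bibitem[CCCF26]{CCCF26}
L.~Chizat, M.~Colombo, R.~Colombo, and X.~Fern\'andez-Real.
Quantitative local convergence of mean-field Stein variational gradient flow.
arXiv:2605.09456, 2026.

\bibitem[CRS23]{CRS23}
A.~Chodron de Courcel, M.~Rosenzweig, and S.~Serfaty.
The attractive log gas: stability, uniqueness, and propagation of chaos.
arXiv:2311.14560, 2023.

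\bibitem[GM17]{GM17}
J.~Gorham and L.~Mackey.
Measuring sample quality with kernels. \emph{ICML}, 2017.

\bibitem[GS95]{GS95}
Y.~Guo and W.~A. Strauss.
Instability of periodic BGK equilibria.
\emph{Comm. Pure Appl. Math.} 48, 1995.

\bibitem[HN16]{HN16}
D.~Han-Kwan and T.~T. Nguyen.
Instabilities in the mean field limit. arXiv:1601.03266, 2016.

\bibitem[HMRW85]{HMRW85}
D.~D. Holm, J.~E. Marsden, T.~Ratiu, and A.~Weinstein.
Nonlinear stability of fluid and plasma equilibria.
\emph{Phys. Rep.} 123, 1985.

\bibitem[LW16]{LW16}
Q.~Liu and D.~Wang.
Stein variational gradient descent: a general purpose Bayesian inference
algorithm. \emph{NeurIPS}, 2016.

\bibitem[OV00]{OV00}
F.~Otto and C.~Villani.
Generalization of an inequality by Talagrand and links with the logarithmic
Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.

\bibitem[PBS25]{PBS25}
V.~Priser, P.~Bianchi, and A.~Salim.
Long-time asymptotics of noisy SVGD outside the population limit.
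\emph{ICLR}, 2025.

\bibitem[SC08]{SC08}
I.~Steinwart and A.~Christmann.
\emph{Support Vector Machines}. Springer, 2008.

\bibitem[TdH26]{TdH26}
T.~Teolis and M.~V. de Hoop.
Target-adapted Green--Bessel SVGD: uniform-in-time propagation of chaos and
last-iterate consistency. arXiv:2609.08122, 2026.

\bibitem[Tsy09]{Tsy09}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Vil09]{Vil09}
C.~Villani.
\emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[ZZCC20]{ZZCC20}
J.~Zhang, R.~Zhang, L.~Carin, and C.~Chen.
Stochastic particle-optimization sampling and the non-asymptotic convergence
theory. \emph{AISTATS}, 2020.

\end{thebibliography}

\end{document}
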